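\documentclass[preprint,1p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HomNC}{\textnormal{\textsc{HomNC}}}

\begin{document}

\begin{frontmatter}

\title{Network Caching Has an Efficient Approximation Scheme Parameterized by Treewidth, Demand Rank and the Number of Content Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
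In network caching, contents are placed in caches of limited capacity so as to maximize the weighted rate at which users find their requests in an adjacent cache. Pint\'er and Stangl proved that the unit-size problem is fixed-parameter tractable in the number of caches. With many caches it is NP-hard even on planar networks of bounded treewidth. We show that such networks admit approximation schemes when the user--content demand matrix has low rank. Rank one is the common-popularity model of FemtoCaching. For treewidth $\tw$, rank $r$ and $d$ distinct content sizes, we compute a $(1-\eps)$-approximation deterministically in time $f(\tw,r,d,\eps)|I|^{O(1)}$. The numbers of caches, users and contents are unrestricted, and no capacity is exceeded. For fixed $r$ and $d$, this gives an efficient polynomial-time approximation scheme on planar networks, on networks excluding a fixed minor, and on disk networks of bounded overlap. Unless $\mathrm P=\mathrm{NP}$, none of $\tw$, $r$ and $1/\eps$ can be removed from the parameter. Our dependence on $r$ is doubly exponential, which is necessary under the Exponential Time Hypothesis.
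\end{abstract}

\end{frontmatter}

\section{Introduction}

An operator who fills caches in advance has to coordinate them, because a user with access to several caches gains nothing from a second copy of a content. Shanmugam et al.\ formalized this task as FemtoCaching and proved it NP-hard \cite{femto}. The hit rate can be approximated within $1-1/e$ for unit-size contents \cite{femto}, and within $1-1/e-\eps$ for arbitrary sizes \cite{fgms}.

Ganian, Mc Inerney and Tsigkari asked under which restrictions the problem becomes tractable \cite{gmt}. For the unit-size variant \HomNC{} they left six equivalent parameterizations open, including the number of caches, the number of users and the vertex-cover number. Pint\'er and Stangl proved all six fixed-parameter tractable by $n$-fold integer programming \cite{ps}. Each of these parameters makes the network small once vertices with equal neighborhoods are merged. For large networks the evidence was negative: \HomNC{} stays NP-hard under planarity and under bounds on treewidth, treedepth or feedback edge number \cite[Section~5]{gmt}.

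This paper shows that the structure of a large network can be exploited when the demands are structured too. The \emph{demand matrix} has one row per user and one column per content, and its entries are the weighted request probabilities. We use its rank $r$ as a parameter. In FemtoCaching all users share one popularity distribution, so $r=1$. If every user's distribution is a mixture of $r$ fixed profiles, the rank is at most $r$. We also allow $d$ distinct content sizes, whose values may be arbitrary. Thus \HomNC{} is the case $d=1$. Write $\tw$ for the treewidth of the network and $|I|$ for the binary length of the input.

\begin{theorem}[Main theorem]\label{thm:main}
Given a network-caching instance $I$ and $\eps\in(0,1/2]$, a deterministic algorithm finds a feasible allocation of value at least $(1-\eps)\OPT$ in time $f(\tw,r,d,\eps)\,|I|^{O(1)}$, where
\[
  \log f(\tw,r,d,\eps)=d^2\,2^{O(\tw)}\,(r/\eps)^{O(r)}.
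\]
\end{theorem}

The theorem makes no assumption on capacities, degrees, or the shape of the popularity distributions. Each parameter treated in \cite{ps} bounds the treewidth. It also bounds the rank, after the rows of users with equal neighborhoods are added together. At the price of a factor $1-\eps$, Theorem~\ref{thm:main} therefore extends that tractable family to networks of unbounded size.

The known algorithms do not reach this setting. The integer program of \cite{ps} has one global row per cache. A direct dynamic program on a tree decomposition must remember a subset of the catalog for each vertex of a bag. Our first step uses the rank to group the catalog into $O(\log n)$ classes of interchangeable contents, where $n$ counts vertices and contents. This is not enough: even one bit per class and bag vertex puts the treewidth in the exponent of $n$.

The main step shows that only $O(\log\log n)$ classes matter at each vertex. We compare the cardinality of a class with the number of cache slots that a user can reach. If the class is much smaller, a little random overwriting shows the user almost all of it. If the class is much larger, a random shuffle makes almost all copies seen by the user distinct, so their value is additive. The shuffle is designed to preserve the coordination on which the other users rely. The remaining classes fit into a table with $2^{O((\log\log n)^2)}$ entries.

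The shifting technique then gives efficient polynomial-time approximation schemes (EPTASes) on classes of unbounded treewidth. In a \emph{disk network of overlap $\Delta$}, the caches are given disks of arbitrary radii, the users are points adjacent to the disks containing them, and no point of the plane lies in more than $\Delta$ disks.

\begin{corollary}\label{cor:eptas}
A $(1-\eps)$-approximate allocation can be found in time $g(r,d,\eps)|I|^{O(1)}$, for a computable function $g$, on planar networks, on $H$-minor-free networks for every fixed graph $H$, and on disk networks of any fixed overlap.
\end{corollary}

For a catalog of constant size, the planar case follows directly from Baker's method \cite{baker}. For an unbounded catalog we know of no published approximation scheme on planar networks, even when $r=d=1$. We complement the algorithm with lower bounds that hold already for unit sizes.

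\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ for which \HomNC{} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Approximation within $1-\eps_0$ is NP-hard when $r=1$.
\item Approximation within $1-\eps_0$ is NP-hard when $\tw\le14$. On such instances it is impossible in time $2^{2^{o(r)}}|I|^{O(1)}$ unless the Exponential Time Hypothesis fails.
\item Exact solution is NP-hard on trees with $r\le5$ and polynomially bounded integer demands.
\end{enumerate}
\end{theorem}

Several ingredients come from other work. The classes are built from the barycentric spanners of Awerbuch and Kleinberg \cite{ak}, removed repeatedly as in the peeling of coresets \cite{ahy}. The shuffle uses a partition of low crossing number, an idea from range searching \cite{cw}. It can be viewed as an approximate form of the merging of twin caches in \cite{gmt,ps}. Rounded counters on a balanced tree decomposition are due to Lampis \cite{lampis}. Lampis and Vasilakis recently combined a treewidth approximation scheme with Baker's method for capacitated vertex cover \cite{lv}, and Corollary~\ref{cor:eptas} follows the same route.

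Section~\ref{sec:definitions} sets up the model and two standard tools. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, Corollary~\ref{cor:eptas} in Section~\ref{sec:consequences}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions}\label{sec:definitions}

An instance consists of a bipartite graph $G$ between caches $\Ccal$ and users $\Ucal$, a catalog $\Scal$ with positive integer sizes $\sigma(s)$, nonnegative integer capacities $\kappa(c)$, nonnegative rational user weights $w(u)$, and rational request probabilities $p_{u,s}$. Numbers are written in binary. The demand matrix has entries $\alpha_{u,s}=w(u)p_{u,s}$. Every nonnegative rational matrix arises in this way, so we work with $\alpha$ directly.

An \emph{allocation} chooses sets $A(c)\subseteq\Scal$ with $\sum_{s\in A(c)}\sigma(s)\le\kappa(c)$. User $u$ \emph{sees} the contents of $R_A(u)=\bigcup_{c\in N(u)}A(c)$, and
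\[
  \val(A)=\sum_{u\in\Ucal}\ \sum_{s\in R_A(u)}\alpha_{u,s}.
\]
The largest value of an allocation is $\OPT$. We assume that $r=\operatorname{rank}\alpha$ is at least $1$, since otherwise $\OPT=0$. The distinct sizes are $\sigma_1,\dots,\sigma_d$, and a content of size $\sigma_i$ has \emph{type} $i$. Put $n=\max\{4,|\Ccal|+|\Ucal|+|\Scal|\}$. Logarithms are binary.

A \emph{tree decomposition} of $G$ is a tree whose nodes $t$ carry bags $X_t\subseteq V(G)$. Each edge of $G$ lies in some bag, and the bags containing any given vertex form a nonempty subtree. The treewidth is the least possible value of $\max_t|X_t|-1$.

\begin{theorem}[Bodlaender \cite{bod}; Bodlaender and Hagerup \cite{bh}]\label{thm:td}
In time $2^{O(\tw^3)}n^{O(1)}$ one can compute a rooted tree decomposition of depth $O(\log n)$ in which every node has at most two children and every bag has at most $3\tw+3$ vertices.
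\end{theorem}

We fix such a decomposition and add a new root with an empty bag. Let $b=3\tw+3$, and let $h=O(\log n)$ be the largest number of nodes on a root-to-leaf path. The highest node whose bag contains $v$ is $\tp(v)$. We \emph{assign} each edge of $G$ to one node whose bag contains both endpoints.

Let $a_s$ be the column of $\alpha$ indexed by $s$. A \emph{spanner} of a nonempty set $Z\subseteq\Scal$ is a nonempty set $B\subseteq Z$ with $|B|\le r$ such that every $a_s$ with $s\in Z$ is a linear combination of the columns of $B$ with coefficients in $[-2,2]$.

A spanner can be found in polynomial time \cite{ak}. If all columns of $Z$ vanish, any singleton will do. Otherwise, start from a basis of these columns, and exchange a basis column whenever some column has a coefficient of absolute value above $2$ on it. By Cramer's rule, each exchange at least doubles the absolute determinant on a fixed maximal set of independent rows. Hence there are only polynomially many exchanges.

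\section{The main theorem: an approximation scheme by treewidth and rank}\label{sec:main}

We assume that $1/\eps\ge16$ is an integer and aim for the ratio $1-15\eps$. Rescaling $\eps$ then gives the theorem. In this section, polynomial time means polynomial in $|I|$ and $1/\eps$. We begin by compressing the catalog.

\begin{lemma}\label{lem:classes}
For some $Q=(r/\eps)^{O(r)}$, one can partition $\Scal$ in polynomial time into classes, each with a representative, so that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item each class contains only one type, and its cardinality is a power of two;
\item at most $Q$ classes have any given type and cardinality;
\item replacing each column by that of its representative changes the value of every allocation by at most $\eps\,\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be the largest integer power of two not exceeding $\eps/(12r^3)$. Divide $[-2,2]^r$ into $q=(4/\theta)^r$ boxes of side $\theta$, and put $Q=(2r+2)q$. Note that $q$ is a power of two.

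Treat each type separately. Partition its contents into blocks $B_1,B_2,\dots$, where $B_p$ is a spanner of the contents left after removing $B_1,\dots,B_{p-1}$. Level $l$ consists of the blocks $B_p$ with $2^l\le p<2^{l+1}$.

Process the nonempty levels with $2^l>q$ in decreasing order. The \emph{pool} of level $l$ contains the contents of that level and those left over from level $l+1$. Each content in the pool has a coefficient vector in $[-2,2]^r$ with respect to $B_{2^l}$, padded with zeros if necessary. Sort the pool into boxes by these vectors. From each box, form as many classes of cardinality $2^l/q$ as possible. Fewer than $2^l$ contents are left over. Consequently the pool of level $l$ has at most $(r+2)2^l$ contents and yields at most $(r+2)q$ classes.

At the end there remain fewer than $2q$ leftovers, and fewer than $2rq$ contents in unprocessed levels. Make these singleton classes. Then (a) and (b) hold. Choose the representatives arbitrarily.

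For (c), let $s$ lie in a class formed at level $l$, with representative $s'$. The columns are nonnegative, so for every $p\le2^l$ we have, entrywise,
\begin{equation}\label{eq:dominate}
  |a_s-a_{s'}|\le\theta\sum_{x\in B_{2^l}}a_x\le2r\theta\sum_{x\in B_p}a_x .
\end{equation}
Distribute the contents classified at level $l$ evenly over the blocks $B_p$ with $2^{l-1}\le p<2^l$. Different levels and types use different blocks, so each block receives at most $2(r+2)\le6r$ contents. For $k\in[r]$, let $g_k(s)$ be the $k$th element of the block that receives $s$, when this element exists.

The partial map $g_k$ preserves sizes and is at most $6r$-to-one. For any allocation $A$, the sets $g_k(A(c))$ thus form an allocation in which $u$ sees $g_k(R_A(u))$. Omitting undefined terms, we get
\[
  \sum_{u}\sum_{s\in R_A(u)}\alpha_{u,g_k(s)}\le6r\,\OPT .
\]
Singleton classes cause no error. By \eqref{eq:dominate}, the value of $A$ changes by at most $2r\theta\cdot r\cdot6r\,\OPT\le\eps\,\OPT$.
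\end{proof}

From now until the last step of the proof, $\alpha$, $\val$ and $\OPT$ refer to the instance with replaced columns. Class $j$ has content set $T_j$, cardinality $n_j$ and type $i_j$. User $u$ has demand $\alpha_{u,j}$ for each of its contents. Set
\[
  L=Q(\lfloor\log n\rfloor+1),\qquad \eta=\eps/L,\qquad \chi=2^{b+2}h .
\]
Each type has at most $L$ classes. Let $\Gamma$ be the least power of two with $\Gamma\ge\chi L/\eps^2$, and put
\[
  \Lambda=\Gamma^{1+1/\eps},\qquad m=(2b+4)Q\log\Lambda+1 .
\]

We now replace the objective by one that needs less coordination. A \emph{frame} $F$ gives each cache $c$ a number $\kappa_i(c)\in\{0,\dots,n\}$ of \emph{slots} of each type $i$, and gives each user $u$ estimates $D_{u,i}$, such that
\[
  \sum_{i=1}^d\sigma_i\kappa_i(c)\le\kappa(c),
  \qquad
  \frac{D_{u,i}}2\le\sum_{c\in N(u)}\kappa_i(c)\le D_{u,i}.
\]
An allocation \emph{fits} $F$ if each cache $c$ stores at most $\kappa_i(c)$ contents of each type $i$. Class $j$ is \emph{saturated} for $u$ if $n_j\le D_{u,i_j}/\Lambda$, \emph{dilute} for $u$ if $n_j\ge\Lambda D_{u,i_j}$, and \emph{critical} for $u$ otherwise. By Lemma~\ref{lem:classes}, a user has at most $2Q\log\Lambda$ critical classes of each type. Define
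\[
  \Phi_F(A)=\sum_{u,j}\alpha_{u,j}\phi_{u,j},
  \qquad
  \phi_{u,j}=
  \begin{cases}
    n_j&\text{if $j$ is saturated for $u$},\\
    |R_A(u)\cap T_j|&\text{if $j$ is critical for $u$},\\
    \sum_{c\in N(u)}|A(c)\cap T_j|&\text{if $j$ is dilute for $u$}.
  \end{cases}
\]
In each case $\phi_{u,j}\ge|R_A(u)\cap T_j|$, so $\Phi_F(A)\ge\val(A)$. Put $M_{u,j}=\min\{D_{u,i_j},n_j\}$. The next lemma says that every user can afford to lose $\eta M_{u,j}$ contents of every class $j$.

\begin{lemma}\label{lem:budget}
Every frame satisfies $\sum_{u,j}\alpha_{u,j}\,\eta M_{u,j}\le4\eps\,\OPT$.
\end{lemma}

\begin{proof}
Split the classes into at most $L$ families, each containing at most one class per type. Fix a family. For each class $j$ in it, fill the slots of type $i_j$ with independent uniform elements of $T_j$. User $u$ reaches $y\ge D_{u,i_j}/2$ such slots. The expected number of contents of $T_j$ that it sees is
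\[
  n_j\bigl(1-(1-1/n_j)^y\bigr)\ge n_j(1-e^{-y/n_j})\ge\tfrac12\min\{y,n_j\}\ge\tfrac14M_{u,j}.
\]
The family therefore contributes at most $4\,\OPT$ to $\sum_{u,j}\alpha_{u,j}M_{u,j}$. Sum over the families and multiply by $\eta$.
\end{proof}

Call an allocation \emph{sparse} if each cache uses at most $m$ classes of each type.

\begin{lemma}\label{lem:sparse}
If $A$ fits a frame $F$, then some sparse allocation $A'$ fits $F$ and satisfies $\Phi_F(A')\ge\Phi_F(A)-4\eps\,\OPT$.
\end{lemma}

\begin{proof}
Orient each edge away from the endpoint $v$ with the deeper top node, breaking ties arbitrarily. The other endpoint lies in $X_{\tp(v)}$, so all out-degrees are at most $b$.

Fix a type $i$. An edge $uc$ is \emph{weak} if it is directed from the user $u$ to the cache $c$ and $\kappa_i(c)\le D_{u,i}/\Lambda^2$. For a cache $c$, let $J$ be the set of type-$i$ classes that are critical for a user joined to $c$ by a non-weak edge. The out-neighbors of $c$ contribute at most $2bQ\log\Lambda$ classes to $J$. Every other contributing user has $\kappa_i(c)\le D_{u,i}<\Lambda^2\kappa_i(c)$. Its critical classes have cardinalities strictly between $\kappa_i(c)/\Lambda$ and $\Lambda^3\kappa_i(c)$, and there are at most $4Q\log\Lambda$ such classes. Hence $|J|\le m-1$.

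Let $\mu_{c,j}$ be the sum of $\alpha_{u,j}$ over the neighbors $u$ of $c$ for which $j$ is dilute. The dilute terms of $\Phi_F(A)$ add up to $\sum_{c,j}\mu_{c,j}|A(c)\cap T_j|$. Choose a type-$i$ class $j^*$ maximizing $\mu_{c,j}$. Remove from $c$ all type-$i$ contents outside the classes in $J\cup\{j^*\}$. If $\mu_{c,j^*}>0$, then $j^*$ is dilute for a neighbor of $c$, so $n_{j^*}\ge\kappa_i(c)$. In that case, replace the removed contents by equally many new contents of $T_{j^*}$.

Doing this for all caches and types gives a sparse allocation that fits $F$. The saturated terms are unchanged, and the sum of the dilute terms does not decrease. If a type-$i$ class $j$ is critical for $u$, then $u$ loses contents of $T_j$ only along its at most $b$ weak edges. Since $n_j>D_{u,i}/\Lambda$, their number is at most
\[
  bD_{u,i}/\Lambda^2\le(b/\Lambda)M_{u,j}\le\eta M_{u,j}.
\]
Lemma~\ref{lem:budget} bounds the total loss.
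\end{proof}

To turn $\Phi_F$ back into actual hits, we must remove the duplicates counted in the dilute terms. Resampling the copies independently would do this, but it could cost a constant fraction of the critical terms. The following shuffle avoids that loss. A \emph{copy} of class $j$ is a pair $(c,s)$ with $s\in A(c)\cap T_j$.

\begin{lemma}\label{lem:shuffle}
Let $A$ be an allocation, $j$ a class, and $\beta$ an integer with $1\le\beta\le n_j$. There is a random reassignment of contents of $T_j$ to the copies of class $j$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item two distinct copies receive the same content with probability at most $1/\beta$;
\item the number of contents of $T_j$ seen by any user drops by at most $\chi\beta$, and nothing changes if $\beta=1$;
\item the copies are partitioned into groups that are reassigned independently, each in one of $\beta$ equally likely ways, and all of this is computable in polynomial time.
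\end{enumerate}
\end{lemma}

\begin{proof}
A group is \emph{full} if it has $\beta$ copies. A user \emph{splits} a group if it is adjacent to the caches of some, but not all, of its copies. First form as many full groups as possible within each cache. No user splits these groups.

Let $V_t$ be the set of vertices whose top node is a proper descendant of $t$. All neighbors of $V_t$ lie in $V_t\cup X_t$. Process the nodes from the leaves upward. At $t$, sort the ungrouped copies at caches $c\in V_t$ by the set $N(c)\cap X_t$, and form as many full groups as possible within each part.

After this step, fewer than $2^b\beta$ ungrouped copies remain in $V_t$. The set $V_t$ is covered by the sets $V_{t'}\cup X_{t'}$ of the children $t'$ of $t$. So fewer than $2(2^b+b)\beta\le2^{b+2}\beta$ copies were available at $t$, and fewer than $2^{b+2}$ groups were formed there. The root bag is empty, so fewer than $\beta$ copies remain at the end. If there are any, they form one last group.

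A group formed at $t$ can be split only by a user in $V_t$, and a user lies in $V_t$ for at most $h-1$ nodes $t$. Thus, for each user, at most $\chi$ groups are split by it or are not full.

For each group, list $\beta$ distinct contents of $T_j$, including all contents currently held by the group. Give its copies distinct positions in the list, and rotate the list by an independent uniform cyclic shift. Copies in one group receive distinct contents. Copies in different groups receive independent contents, each uniform on a set of $\beta$ elements. This proves (a) and (c).

A full group still holds every content that it held before. A user can therefore lose only contents that it saw through one of its at most $\chi$ exceptional groups. If $\beta=1$, every copy keeps its content. This proves (b).
\end{proof}

\begin{lemma}\label{lem:repair}
Given a frame $F$ and an allocation $A$ that fits it, one can compute in deterministic polynomial time an allocation of value at least $(1-3\eps)\Phi_F(A)-4\eps\,\OPT$.
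\end{lemma}

\begin{proof}
Place the copies of $A$ in distinct slots of the matching cache and type, and perform two random steps.
\begin{enumerate}
\item Choose $k\in\{1,\dots,1/\eps\}$ uniformly. Apply Lemma~\ref{lem:shuffle} independently to each class $j$, with $\beta_j=\max\{1,n_j/\Gamma^k\}$. This is an integer because $n_j$ and $\Gamma$ are powers of two.
\item Overwrite each slot, occupied or not, independently with probability $\eps$. Its new content is a uniform element of a uniformly chosen class of the slot's type.
\end{enumerate}
The sets of contents held by the caches form an allocation. Fix $u$ and $j$, and write $D=D_{u,i_j}$. We claim that the expected number of contents of $T_j$ seen by $u$ is at least
\begin{equation}\label{eq:claim}
  (1-3\eps)\phi_{u,j}-\eta M_{u,j}.
\end{equation}

If $j$ is saturated, $u$ reaches at least $\Lambda n_j/2$ slots of type $i_j$. Step~2 writes a given content of $T_j$ into each of them with probability at least $\eps/(Ln_j)$. The content is missed with probability at most $e^{-\eps\Lambda/(2L)}\le e^{-1/\eps}\le\eps$, which gives \eqref{eq:claim}.

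In the other two cases, let $y$ be the number of copies of class $j$ at neighbors of $u$. Then $\phi_{u,j}\le y\le D$. Condition on $k$. If $\beta_j\ge D/\eps$, then by Lemma~\ref{lem:shuffle}(a) the expected number of distinct contents on these copies after Step~1 is at least
\[
  y-\binom y2\frac1{\beta_j}\ge(1-\eps)\phi_{u,j}.
\]
This covers every $k$ when $j$ is dilute, since then $\beta_j\ge\Lambda D/\Gamma^{1/\eps}=\Gamma D\ge D/\eps$.

Suppose that $j$ is critical and $\beta_j<D/\eps$. If $\beta_j=1$, Step~1 loses nothing. If $1<\beta_j\le\eta D/\chi$, then also $\beta_j\le n_j/\Gamma\le\eta n_j/\chi$. By Lemma~\ref{lem:shuffle}(b), Step~1 then loses at most $\eta M_{u,j}$ contents. The only remaining possibility is
\[
  \eta D/\chi<n_j/\Gamma^k<D/\eps .
\]
The two ends have ratio $\chi L/\eps^2\le\Gamma$, so this happens for at most one $k$.

Thus, with probability at least $1-\eps$ over $k$, the expected count after Step~1 is at least $(1-\eps)\phi_{u,j}-\eta M_{u,j}$. A content seen after Step~1 is still seen after Step~2 with probability at least $1-\eps$. This proves \eqref{eq:claim}. By Lemma~\ref{lem:budget}, the expected value meets the stated bound.

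To derandomize, try every $k$. For fixed $k$, the shifts and the outcomes of Step~2 at the individual slots are independent variables with polynomially many values. The probability that $u$ misses a given content is a product over the groups and the initially empty slots. The factor of a group is an average, over its shifts, of a product over its slots. This remains true after any of the variables are fixed. The method of conditional expectations therefore applies.
\end{proof}

It remains to optimize $\Phi_F$ over frames and sparse allocations. Put $\delta=\eps/(2h)$. Let $\Ncal$ consist of the integers in $[0,n^2]$ whose binary digits all vanish after the leading $\lceil\log(1/\delta)\rceil+1$ digits. Then $|\Ncal|=O(\delta^{-1}\log n)$, and $\Ncal$ contains every $n_j$. Rounding an integer $x\in[0,n^2]$ down to $\Ncal$ gives $\lfloor x\rfloor_\Ncal\ge(1-\delta)x$.

Suppose that the slot numbers $\kappa_i(c)\le n$ lie in $\Ncal$ and respect the capacities. For users $u\in X_t$, define from the leaves upward
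\begin{equation}\label{eq:estimate}
  z_{t,u,i}=\Biggl\lfloor\,\sum_{\substack{t'\text{ child of }t\\u\in X_{t'}}}z_{t',u,i}
  +\sum_{uc\text{ assigned to }t}\kappa_i(c)\Biggr\rfloor_\Ncal,
  \qquad D_{u,i}=2z_{\tp(u),u,i}.
\end{equation}
Since $(1-\delta)^h\ge1/2$, the number $z_{\tp(u),u,i}$ lies between one half of $\sum_{c\in N(u)}\kappa_i(c)$ and the whole sum. So these numbers form a frame. We call such frames \emph{rounded}.

\begin{lemma}\label{lem:dp}
Let $\Phi^*$ be the maximum of $\Phi_F(A)$ over rounded frames $F$ and sparse allocations $A$ that fit them. A frame $F$ and a fitting allocation $A$ with $\Phi_F(A)\ge(1-\eps)\Phi^*$ can be found in time $(L|\Ncal|)^{O(bdm4^b)}|I|^{O(1)}$.
\end{lemma}

\begin{proof}
We define an auxiliary object called a plan, compare plans with allocations in both directions, and then compute an optimal plan.

\emph{Plans.} A plan first specifies a rounded frame $F$ and, for each cache $c$, a list $J_c$ of at most $m$ classes per type. For a user $u$, let $J_u$ be its set of critical classes. Put $X_{t,j}=\{v\in X_t:j\in J_v\}$.

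A \emph{pattern} at $(t,j)$ describes one content of class $j$. It marks some caches of $X_{t,j}$ as storing the content. It also gives each user $u\in X_{t,j}$ one of the following labels, which records where that user is served:
\begin{itemize}
\item the node $t$, allowed only if a marked cache is adjacent to $u$;
\item a child $t'$ of $t$, allowed only if $u\in X_{t'}$;
\item the symbol $\bot$, meaning that $u$ is not served in the subtree of $t$.
\end{itemize}
There are at most $4^b$ patterns at $(t,j)$. A pattern earns profit $\alpha_{u,j}$ for each user $u$ labeled $t$. It also earns $\alpha_{u,j}$ for each edge $uc$ assigned to $t$ such that $c$ is marked and $j$ is dilute for $u$.

Let $t'$ be a child of $t$. The \emph{trace} of a pattern on the tree edge $tt'$ consists of its marked caches in $X_t\cap X_{t'}$ and a set of users. For a pattern at $t$, these are the users labeled $t'$. For a pattern at $t'$, they are the users of $X_{t,j}\cap X_{t',j}$ not labeled $\bot$.

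Finally, the plan specifies a number of \emph{tokens} of each pattern at each $(t,j)$. These numbers lie in $\Ncal$ and satisfy the following conditions.
\begin{enumerate}[label=(P\arabic*)]
\item If $X_{t,j}=\emptyset$, the unique pattern has $n_j$ tokens.
\item For each cache $c$ and type $i$, at most $\kappa_i(c)$ tokens of type-$i$ classes at $\tp(c)$ mark $c$.
\item For each tree edge, class and trace, the number of tokens with that trace at the parent is at least $1-\delta$ times the number at the child.
\end{enumerate}
The profit of the plan is the total profit of its tokens plus the saturated terms of $\Phi_F$.

\emph{From an allocation to a plan.} Let $F$ and $A$ attain $\Phi^*$, and let $J_c$ list the classes used by $c$. For each $s\in T_j$, create one token at every $(t,j)$, marking the caches that store $s$. For each user $u$ with $j\in J_u$ that sees $s$, choose a neighbor $c$ storing $s$. Let $t^*$ be the node to which $uc$ is assigned. Label $u$ by $t^*$ at $t^*$, by the next node at every other node of the path from $\tp(u)$ to $t^*$, and by $\bot$ elsewhere.

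The tokens of $s$ have equal traces across each tree edge, and the total profit is exactly $\Phi^*$. Now round all token counts down to $\Ncal$. Conditions (P1) and (P2) hold. Condition (P3) holds because its two counts were equal before rounding. The resulting plan has profit at least $(1-\delta)\Phi^*$.

\emph{From a plan to an allocation.} We match tokens from the leaves upward. The \emph{weight} of a token is its profit plus the weights of the child tokens matched to it. For a tree edge, class and trace, let the parent have $Y$ tokens and the child $Y'$. Match the $\min\{Y,Y'\}$ heaviest child tokens to distinct parent tokens. By (P3), this retains at least a fraction $1-\delta$ of the child's weight. Call a token \emph{live} if its chain of matches reaches the root. The live tokens carry at least a fraction $(1-\delta)^{h-1}$ of all token profit.

By (P1), the root has $n_j$ tokens of class $j$. Identify them with the contents of $T_j$, and let every live token inherit the content of its root token. At each node, distinct live tokens have distinct contents. Store $s$ in $c$ when a live token with content $s$ at $\tp(c)$ marks $c$. By (P2), this gives an allocation $A$ that fits $F$.

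Matched tokens have equal traces. Hence $s\in A(c)$ whenever any live token with content $s$ marks $c$. The dilute profit of the live tokens is therefore at most the dilute part of $\Phi_F(A)$.

Next suppose that a live token with content $s$ at $t$ labels $u$ by $t$. Then $u$ sees $s$. By equality of traces, the labels of $u$ on the live tokens with content $s$ lead from $\tp(u)$ down to $t$. Thus $u$ and $s$ determine $t$, and no hit is counted twice. It follows that $\Phi_F(A)$ is at least $(1-\delta)^{h-1}$ times the profit of the plan. An optimal plan gives $\Phi_F(A)\ge(1-\delta)^h\Phi^*\ge(1-\eps)\Phi^*$.

\emph{Finding an optimal plan.} The \emph{record} of a node $t$ contains the slot numbers and lists of the caches in $X_t$, the numbers $D_{u,i}$ and $z_{t,u,i}$ of the users in $X_t$, and the token counts at $t$. At most $bdm$ classes have $X_{t,j}\ne\emptyset$, and (P1) fixes the counts of all others. The number of possible records is therefore at most
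\[
  R=|\Ncal|^{2bd}\,(L+1)^{bdm}\,|\Ncal|^{bdm4^b}.
\]
Records form a plan exactly when adjacent records agree on the slot numbers, lists and estimates of shared vertices, and the capacity constraints, \eqref{eq:estimate} and (P1)--(P3) hold. Each condition involves only a node and its children. The profit is a sum of terms that each depend on one record, with the saturated terms of $u$ counted at $\tp(u)$. Dynamic programming over the tree finds an optimal plan in time $R^{O(1)}|I|^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm applies Theorem~\ref{thm:td} and then Lemmas~\ref{lem:classes}, \ref{lem:dp} and~\ref{lem:repair}.

To analyze it, take an optimal allocation. Let $\kappa_i(c)$ be its number of type-$i$ contents in $c$, rounded down to $\Ncal$. These numbers define a rounded frame. In each cache $c$, keep a uniformly random set of $\kappa_i(c)$ of its type-$i$ contents, for every $i$. Each hit survives with probability at least $1-\delta$. So some allocation of value at least $(1-\eps)\OPT$ fits the frame, and Lemma~\ref{lem:sparse} gives $\Phi^*\ge(1-5\eps)\OPT$.

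Lemma~\ref{lem:dp} now returns $F$ and $A$ with $\Phi_F(A)\ge(1-6\eps)\OPT$. Lemma~\ref{lem:repair} turns them into an allocation of value at least $(1-13\eps)\OPT$. Apply Lemma~\ref{lem:classes}(c) to this allocation and to an optimal allocation for the original demands. The ratio for the original demands is then at least $(1-13\eps)(1-\eps)-\eps\ge1-15\eps$.

For the running time, both $\log\Gamma$ and $\log(L|\Ncal|)$ are $O(b+\log(Q/\eps)+\log\log n)$, and $m=O(bQ\eps^{-1}\log\Gamma)$. The whole algorithm therefore takes time
\[
  2^{a(\log\log n)^2}|I|^{O(1)},\qquad a=d\,2^{O(\tw)}(r/\eps)^{O(r)}.
\]
The theorem follows from $a(\log\log n)^2\le a^2+(\log\log n)^4=a^2+O(\log n)$.
\end{proof}

\section{Consequences for planar, minor-free and disk networks}\label{sec:consequences}

We use the following decomposition theorem \cite{devos,dhk}, whose planar case is Baker's layering \cite{baker}. Fix a graph $H$. For every $p\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $p$ sets, so that deleting any one set leaves treewidth $O(p)$. For disks we use the nested grids of Erlebach, Jansen and Seidel \cite{ejs}.

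\begin{proof}[Proof of Corollary~\ref{cor:eptas}]
Let $p=\lceil4/\eps\rceil$. It suffices to find vertex sets $Z_1,\dots,Z_p$ such that each edge meets at most two of them and each $G-Z_k$ has treewidth bounded in terms of $p$. Indeed, attribute every hit of an optimal allocation to one edge that provides it. By averaging, some $G-Z_k$ has optimum at least $(1-2/p)\OPT$. Deleting vertices increases neither $r$ nor $d$. We run Theorem~\ref{thm:main} with error $\eps/2$ on every $G-Z_k$ and return the best allocation. For planar and $H$-minor-free networks, the decomposition theorem supplies the sets $Z_k$.

For a disk network, put $B=p+1$. A disk has level $l\in\mathbb Z$ if its diameter lies in $[B^{l-1},B^l)$. For $k\in[p]$, the level-$l$ grid consists of the horizontal and vertical lines at coordinates $xB^l$ with $x\equiv k\pmod p$. Since $B\equiv1\pmod p$, it refines the grid of level $l+1$. Let $Z_k$ contain the disks that meet the grid of their own level. Each disk lies in at most two of these sets.

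Fix $k$. The half-open grid squares, from the lowest to the highest disk level, form a forest under inclusion. Keep only the squares that meet a disk or a user. To a square of level $l$, give the bag of all surviving disks of level at least $l$ that meet it. A surviving disk lies inside one square of its own level, so its bags form a subtree. All surviving neighbors of a user lie in the bag of the lowest square containing that user. Attach there a leaf whose bag also contains the user. Joining the trees of the forest gives a tree decomposition of $G-Z_k$.

Each disk in a level-$l$ bag contains a disk of diameter $B^{l-1}$ that meets the square. These smaller disks lie in a square of side $(p+2)B^l$ and cover each point at most $\Delta$ times. Comparing areas bounds the bag size by $O(\Delta p^4)$.
\end{proof}

\section{Lower bounds for the parameters}\label{sec:lower}

The reduction for part (i) of Theorem~\ref{thm:lower} is a version of the two-content construction of \cite{femto}. Part (iii) adds a rank bound to the structural hardness result of \cite[Section~5]{gmt}. The Exponential Time Hypothesis \cite{ip} excludes $2^{o(\nu)}$-time algorithms for 3-SAT on $\nu$ variables.

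\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Given a graph with $M$ edges, create a cache of capacity $1$ for each vertex. For each edge, create a user adjacent to the caches of its endpoints. There are two contents, and all demands are $1$. The optimum is $M$ plus the size of a maximum cut. A maximum cut has at least $M/2$ edges and is NP-hard to approximate within some constant below $1$ \cite{hastad}. The claim follows.

(ii) Consider formulas with $N$ variables and $M=5N/3$ clauses, in which every clause has three distinct variables and every variable occurs five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most $(1-\gamma)M$ clauses can be satisfied \cite{feige}. A clause shares variables with at most $12$ others. Color the clauses with $13$ colors so that clauses of equal color share no variable.

The contents are the $2N$ literals. Each variable and each clause has a cache of capacity $1$, whose \emph{list} consists of its two or three literals. For each color, a global user is adjacent to all variable caches and to the clause caches of that color. It has demand $1$ for every content. Each cache also has a private user. Deleting the global users leaves a matching, so $\tw\le14$.

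To define the private demands, put $l=\lceil\log(2N)\rceil$ and consider words of length $l$ over an alphabet of $2^{12}$ letters. The fraction of words that agree with a given word in more than $l/6$ positions is at most $2^l\,2^{-12l/6}=2^{-l}$. In polynomial time, we can therefore greedily give the literals words that pairwise agree in at most $l/6$ positions.

The demand of a private user for $s$ is $28/l$ times the number of positions in which the word of $s$ agrees with the word of some listed literal. This demand is $28$ on the list and at most $14$ elsewhere. Every row of $\alpha$ is a linear combination of the $2^{12}l$ rows that indicate a given letter in a given position. Hence $r=O(\log N)$.

If a cache holds no listed literal, switching it to one gains at least $14$ and loses at most $13$. So in an optimal allocation every cache holds a listed literal. Declare the literals in the variable caches false. Each global user sees these $N$ literals, and one more for every clause cache of its color that holds a true literal. Therefore
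\[
  \OPT=28(N+M)+13N+M^*,
\]
where $M^*$ is the largest number of simultaneously satisfiable clauses. Since $\OPT=O(M)$, the gap $\gamma M$ is a constant fraction of the optimum.

Starting from 3-SAT on $\nu$ variables, the combined reduction gives $r=O(\log\nu)$. An approximation algorithm with running time $2^{2^{o(r)}}|I|^{O(1)}$ would then solve 3-SAT in time $2^{\nu^{o(1)}}$.

(iii) We reduce from deciding whether a graph with vertex set $[N]$ and $M\ge1$ edges has a vertex cover of size $k\le N$. The catalog is $[N]$. A central cache $c_0$ has capacity $N-k$ and a private user $u_0$. Each edge $e=\{x,y\}$ has a cache $c_e$ of capacity $1$ and a user $u_e$ adjacent to $c_0$ and $c_e$. The network is a tree. Set
\[
  \alpha_{u_e,s}=N^4-(s-x)^2(s-y)^2,
  \qquad
  \alpha_{u_0,s}=MN^4-\sum_e\alpha_{u_e,s}.
\]
These are polynomially bounded nonnegative integers. Each row is a polynomial of degree at most $4$ in $s$, so $r\le5$.

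Every content in $c_0$ earns $MN^4$. The cache $c_e$ adds at most $N^4$, with equality exactly when it stores an endpoint of $e$ that is absent from $c_0$. The value $MN^4(N-k+1)$ is thus attainable exactly when $c_0$ can be filled so that the $k$ omitted contents form a vertex cover.
\end{proof}

Part (iii) also excludes a running time of the form $f(\tw,r,d)(|I|/\eps)^{O(1)}$ unless $\mathrm P=\mathrm{NP}$. On those instances an inverse-polynomial $\eps$ forces an optimal answer.

\section{Conclusion}\label{sec:conclusion}

For a bounded number of content sizes, bounded treewidth and bounded demand rank together make the hit rate efficiently approximable to any precision. Unless $\mathrm P=\mathrm{NP}$, neither condition suffices alone, and together they do not permit exact solution in polynomial time. The algorithm rests on the fact that each user needs coordinated placement only for classes whose cardinality is comparable to the number of slots it can reach.

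Three questions remain open. We do not know whether the parameter $d$ can be dropped, which would cover arbitrary content sizes. We also do not know whether clique-width can replace treewidth, since Lemma~\ref{lem:sparse} uses an orientation of bounded out-degree. Finally, the doubly exponential dependence on the rank is necessary under the Exponential Time Hypothesis, but we have no such lower bound for the treewidth.

\end{document}
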